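# A SHORT PROOF OF THE CLARKE SUBDIFFERENTIAL CHARACTERIZATION OF A-QUASICONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuroiwa, Popovici, and Suzuki characterize $A$-quasiconvexity of a proper lower semicontinuous function on $\mathbb{R}^n$, for convex $A$, by three alternative conditions on its Clarke subdifferential. We give a short proof of this theorem from the definitions, under the same assumptions. The proof uses no mean value theorem and does not assume the equivalence between quasiconvexity and quasimonotonicity. Its main step is to minimize on both sides of a point where quasiconvexity fails, using the same convex penalty.

2020 *Mathematics Subject Classification.* 26B25, 49J52.

*Key words and phrases.* $A$-quasiconvexity, Clarke subdifferential, quasimonotonicity, penalization.

## 1. Introduction

Convexity survives the addition of a linear function, while quasiconvexity may not. By a result of Crouzeix [6], this is exactly what separates the two notions: $f$ is convex precisely when all the functions $f-\langle v,\cdot\rangle$ are quasiconvex. Restricting $v$ to a set $A$ leads to the $A$-quasiconvex functions, which Apetrii [1] studies under the name of $M$-convex functions.

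Such properties can be recognized from subdifferentials. In [9], Luc proves that a proper lower semicontinuous function is quasiconvex exactly when its Clarke subdifferential is quasimonotone. Aussel, Corvellec, and Lassonde establish and extend this criterion in [2, 3]. In [4], Bui, Khanh, and Trinh treat the case where $A$ is a ball about the origin, using the Fréchet subdifferential. In [8, Theorem 3.4], Kuroiwa, Popovici, and Suzuki obtain a Clarke subdifferential criterion for proper lower semicontinuous functions on $\mathbb{R}^n$ and every convex set $A$.

The analytic difficulty of the last theorem lies in the quasimonotonicity criterion, which [8] quotes from [2]. The usual proof of that criterion starts from an approximate mean value theorem, derives a three-point lemma, and applies the lemma twice. The second application depends on the outcome of the first.

In this paper, we prove the theorem of [8] in full, including this analytic part. One penalization, carried out symmetrically on two parts of a segment, produces both of the required subgradients. The gradient inequality for the penalty then gives the two estimates that are needed.

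Section 2 fixes notation and verifies two elementary facts. Section 3 contains the proof. In Section 4, we compare it with earlier arguments and record a direct proof of the other characterization in [8].

## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ for the inner product of $\mathbb{R}^n$, $B(x,r)$ for an open ball, and $[a,b]$, $[a,b)$, $(a,b)$ for closed, half-open, and open segments. A function $f:\mathbb{R}^n\to\mathbb{R}\cup\{\infty\}$ is proper if $\mathrm{dom} f=\{x\mid f(x)<\infty\}$ is nonempty. It is quasiconvex if its sublevel sets are convex, or equivalently, if $f(c)\le\max\{f(a),f(b)\}$ whenever $c\in[a,b]$. We abbreviate lower semicontinuous to lsc.

For $x\in\mathrm{dom} f$, the Rockafellar directional derivative [10] and the Clarke subdifferential are given, as in [8], by

$$
f^\uparrow(x;d)=\sup_{\varepsilon>0}\ \inf_{\gamma,\delta,\lambda>0}\ \sup_{\substack{z\in B(x,\gamma)\\ f(z)\le f(x)+\delta\\ t\in(0,\lambda)}}\ \inf_{d'\in B(d,\varepsilon)}\frac{f(z+td')-f(z)}{t},
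\tag{2.1}
$$

$$
\partial^C f(x)=\{u\in\mathbb{R}^n\mid \langle u,d\rangle\le f^\uparrow(x;d)\text{ for all }d\in\mathbb{R}^n\}.
$$

Outside $\mathrm{dom} f$, the subdifferential is empty. The expression following $\sup_{\varepsilon>0}$ can only grow as $\varepsilon$ decreases, so this supremum is a limit as $\varepsilon\downarrow0$.

The first fact we need is Fermat's rule.

**Proposition 2.1.** *Let $f$ be proper and let $\varphi:\mathbb{R}^n\to\mathbb{R}$ be differentiable. If $x\in\mathrm{dom} f$ is a local minimizer of $f+\varphi$, then $-\nabla\varphi(x)\in\partial^C f(x)$.*

*Proof.* Keeping only $z=x$ in (2.1), we obtain, for every $d$,

$$
f^\uparrow(x;d)\ge\liminf_{t\downarrow0,\ d'\to d}\frac{f(x+td')-f(x)}{t}\ge\lim_{t\downarrow0,\ d'\to d}\frac{\varphi(x)-\varphi(x+td')}{t}=-\langle\nabla\varphi(x),d\rangle. \qquad\square
$$

The second fact concerns the squared distance $\rho$ to a segment $[a,b]$. In orthonormal coordinates with $a=0$ and $b=(\ell,0,\dots,0)$, $\ell>0$, we have

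$$
\rho(z)=\max\{-z_1,0\}^2+\max\{z_1-\ell,0\}^2+z_2^2+\dots+z_n^2 .
$$

Thus $\rho$ is convex, differentiable, and nonnegative, and it vanishes exactly on $[a,b]$. In particular,

$$
\langle\nabla\rho(x),y-x\rangle\le\rho(y)-\rho(x)\le\rho(y)\qquad\text{for all }x,y\in\mathbb{R}^n.
\tag{2.2}
$$

## 3. A-quasiconvexity and its characterization

We begin with the definition.

**Definition 3.1** ([1, 8])**.** Given $A\subset\mathbb{R}^n$, we call $f$ *$A$-quasiconvex* when all the functions $f-\langle v,\cdot\rangle$, $v\in A$, are quasiconvex.

We first treat a single vector $v$. The next statement is a form of the quasimonotonicity criterion of [2, 9]. The simplification lies in its proof.

**Theorem 3.2.** *Let $f$ be a proper lsc function on $\mathbb{R}^n$ and let $v\in\mathbb{R}^n$. The function $g=f-\langle v,\cdot\rangle$ fails to be quasiconvex if and only if there are $x,y\in\mathbb{R}^n$, $u\in\partial^C f(x)$, and $w\in\partial^C f(y)$ with*

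$$
\langle w,y-x\rangle<\langle v,y-x\rangle<\langle u,y-x\rangle .
\tag{3.1}
$$

*Proof.* Suppose that $g(c)>\max\{g(a),g(b)\}$ for some $c\in(a,b)$. Choose a positive multiple $e$ of $b-a$ so small that

$$
g(a)-\langle e,a\rangle<g(c)-\langle e,c\rangle,\qquad g(b)+\langle e,b\rangle<g(c)+\langle e,c\rangle .
$$

Put $h=g-\langle e,\cdot\rangle$. Let $\rho$ be the squared distance to $[a,b]$, and let $D$ be the closed ball with center $a$ and radius $\|c-a\|$. For $k\in\mathbb{N}$, the lsc function $h+k\rho$ attains its minimum over $D$ at some $x_k\in\mathrm{dom} f$. Hence

$$
h(x_k)+k\rho(x_k)\le h(z)\qquad\text{for all }z\in[a,c].
\tag{3.2}
$$

Since $h$ is bounded below on $D$, the choice $z=a$ gives $\rho(x_k)\to0$. Along a subsequence, therefore, $x_k\to\bar x\in D\cap[a,b]=[a,c]$. Moreover,

$$
h(\bar x)\le\liminf_k h(x_k)\le h(a)<h(c),
$$

so $\bar x\ne c$. The choice $z=\bar x$ in (3.2) gives $\limsup_k k\rho(x_k)\le h(\bar x)-\liminf_k h(x_k)\le0$. Since $\bar x$ is interior to $D$, Proposition 2.1 applies at $x_k$ for large $k$. We have obtained

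$$
x_k\to\bar x\in[a,c),\qquad k\rho(x_k)\to0,\qquad u_k:=v+e-k\nabla\rho(x_k)\in\partial^C f(x_k).
$$

Repeat this argument with $(b,-e)$ in place of $(a,e)$, keeping the same $\rho$ and letting $k$ run through the chosen subsequence. Along a further subsequence,

$$
y_k\to\bar y\in(c,b],\qquad k\rho(y_k)\to0,\qquad w_k:=v-e-k\nabla\rho(y_k)\in\partial^C f(y_k).
$$

By (2.2),

$$
\begin{aligned}
\langle u_k-v,\,y_k-x_k\rangle&\ge\langle e,y_k-x_k\rangle-k\rho(y_k),\\
\langle v-w_k,\,y_k-x_k\rangle&\ge\langle e,y_k-x_k\rangle-k\rho(x_k).
\end{aligned}
\tag{3.3}
$$

Both right-hand sides tend to $\langle e,\bar y-\bar x\rangle>0$. Thus $x_k,y_k,u_k,w_k$ satisfy (3.1) for large $k$.

Conversely, (3.1) implies $f^\uparrow(x;y-x)>\langle v,y-x\rangle$ and $f^\uparrow(y;x-y)>\langle v,x-y\rangle$. Take a real number $r$ strictly between the two sides of the first inequality. For every sufficiently small $\varepsilon>0$, formula (2.1), with radius $2\varepsilon$ and with $\gamma=\varepsilon$, $\delta=\lambda=1$, provides $p\in B(x,\varepsilon)\cap\mathrm{dom} f$ and $s\in(0,1)$ such that

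$$
\frac{f(p+sd)-f(p)}{s}>r>\langle v,d\rangle\qquad\text{for all }d\in B(y-x,2\varepsilon).
$$

Hence $g(p+sd)>g(p)$ for these $d$. Likewise, for every sufficiently small $\varepsilon>0$ there are $q\in B(y,\varepsilon)$ and $t\in(0,1)$ such that $g(q+td)>g(q)$ for all $d\in B(x-y,2\varepsilon)$.

Fix one $\varepsilon$ for which both assertions hold. We may take $d=q-p$ in the first and $d=p-q$ in the second, which gives

$$
g(p+s(q-p))>g(p),\qquad g(q+t(p-q))>g(q).
$$

At one of these two points of $[p,q]$, the value of $g$ exceeds $\max\{g(p),g(q)\}$. So $g$ is not quasiconvex. $\square$

We now prove the theorem of Kuroiwa, Popovici, and Suzuki.

**Theorem 3.3** ([8, Theorem 3.4])**.** *Let $f$ be a proper lsc function on $\mathbb{R}^n$ and let $A\subset\mathbb{R}^n$ be convex. The function $f$ is $A$-quasiconvex if and only if every pair $x,y\in\mathbb{R}^n$ satisfies at least one of the following conditions:*

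(i) *$\langle u-w,y-x\rangle\le0$ for all $u\in\partial^C f(x)$ and $w\in\partial^C f(y)$;*

(ii) *$\langle u-v,y-x\rangle\le0$ for all $v\in A$ and $u\in\partial^C f(x)$;*

(iii) *$\langle w-v,x-y\rangle\le0$ for all $v\in A$ and $w\in\partial^C f(y)$.*

*Proof.* If $f$ is not $A$-quasiconvex, Theorem 3.2 gives (3.1) with some $v\in A$, and (3.1) violates all three conditions.

Conversely, suppose that all three fail for a pair $x,y$. Then $A$, $\partial^C f(x)$, and $\partial^C f(y)$ are nonempty. Put

$$
\alpha=\inf_{w\in\partial^C f(y)}\langle w,y-x\rangle,\qquad
\beta=\sup_{u\in\partial^C f(x)}\langle u,y-x\rangle,\qquad
I=\{\langle v,y-x\rangle\mid v\in A\},
$$

where $\alpha=-\infty$ and $\beta=\infty$ are allowed. The three failures say that

$$
\alpha<\beta,\qquad \inf I<\beta,\qquad \alpha<\sup I .
$$

Since $A$ is convex, $I$ is an interval. It lies neither wholly to the left nor wholly to the right of the nonempty interval $(\alpha,\beta)$, so the two intervals meet. Hence (3.1) holds for some $v\in A$, $u\in\partial^C f(x)$, and $w\in\partial^C f(y)$. By Theorem 3.2, $f$ is not $A$-quasiconvex. $\square$

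**Remark 3.4.** Convexity of $A$ was used only to know that $I$ is an interval, but it cannot simply be dropped. Take $f(x)=\frac{x^4}{4}+\frac{x^3}{3}$ and $A=\{0,\frac4{27}\}$, as in [8, Remark 3.3]. Both $f'(x)=x^2(x+1)$ and $f'(x)-\frac4{27}=(x+\frac23)^2(x-\frac13)$ change sign once, from negative to positive, so $f$ is $A$-quasiconvex. Nevertheless, (i), (ii), and (iii) all fail at $x=-\frac23$, $y=0$.

## 4. Discussions

We now identify what is borrowed from earlier proofs and which steps have been removed. We then turn to the second characterization in [8].

### 4.1. Comparison with earlier proofs

Traced through its references, the proof of Theorem 3.3 in [8] has four layers:

(a) an approximate mean value theorem for lsc functions, going back to Zagrodny [11];

(b) a three-point lemma deduced from it: if $c\in[a,b]$ and $f(a)<f(c)$, then there are $x$ arbitrarily near $[a,c]$ and $u\in\partial^C f(x)$ with $\langle u,b-x\rangle>0$;

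(c) two successive applications of (b) in [2], the second on a new segment joining $b$ to the point $x$ found in the first, together with a check that the first inequality survives when $b$ is replaced by the second point;

(d) the rule for adding a linear function under $\partial^C$, followed by a case analysis with half-spaces in [8].

The short proof for Fréchet subdifferentials in [4] also follows (a)–(c).

Several of our ingredients are classical. Penalizing the distance to a segment, or its square, is the standard way to prove (a); see [3, 11]. The estimate $k\rho(x_k)\to0$ is familiar from penalty methods and viscosity solutions; compare [5, Lemma 3.1]. The converse part of Theorem 3.2 is a symmetric arrangement of the usual argument from the definition of $f^\uparrow$; compare [2]. The interval argument in Theorem 3.3 condenses the half-space argument of [8].

The step that we have not seen elsewhere is to use the same penalty $k\rho$ on both sides of $c$ and conclude by (3.3). Neither minimization problem then depends on the solution of the other. Even in $\mathbb{R}^n$, the standard proof of (a) alone needs a penalization of the kind used here. The two lines of (3.3) take the place of the remainder of (a) and all of (b) and (c).

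Our proof uses compactness of closed balls. It covers the whole of [8, Theorem 3.4], which is stated in $\mathbb{R}^n$, but not the infinite-dimensional results of [2–4].

### 4.2. The characterization by the Greenberg–Pierskalla subdifferential

The other characterization in [8] is independent of Theorem 3.3 and is also derived there from a quoted result. For completeness, we prove it directly by the classical separation argument associated with [7]. No novelty is claimed for this argument.

Put $H(w,x)=\{y\mid\langle w,y\rangle\ge\langle w,x\rangle\}$. By definition, $w\in\partial^{GP}g(x)$ means that $x$ minimizes $g$ over $H(w,x)$. Below, $\delta_H$ is the indicator function of $H$, and $v\in\partial F(x)$ means that $F(y)\ge F(x)+\langle v,y-x\rangle$ for all $y$.

**Theorem 4.1** ([8, Theorem 3.6])**.** *For an upper semicontinuous function $f:\mathbb{R}^n\to\mathbb{R}$ and any $A\subset\mathbb{R}^n$, the following are equivalent:*

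(i) *$f$ is $A$-quasiconvex;*

(ii) *$\partial^{GP}(f-\langle v,\cdot\rangle)(x)\ne\emptyset$ for all $v\in A$ and $x\in\mathbb{R}^n$;*

(iii) *$A\subset\bigcap_{x\in\mathbb{R}^n}\bigcup_{w\in\mathbb{R}^n}\partial(f+\delta_{H(w,x)})(x)$.*

*Proof.* Fix $v\in A$ and put $g=f-\langle v,\cdot\rangle$. For this $v$, both (ii) and (iii) say that every $x$ minimizes $g$ over some $H(w,x)$.

If this holds and $x\in[a,b]$, then $H(w,x)$ contains $a$ or $b$, so $g(x)\le\max\{g(a),g(b)\}$. Conversely, if $g$ is quasiconvex, then $\{y\mid g(y)<g(x)\}$ is an open convex set not containing $x$. Separation gives $w$ with $\langle w,y\rangle<\langle w,x\rangle$ on this set, where we take $w=0$ if the set is empty. Thus $x$ minimizes $g$ over $H(w,x)$. $\square$
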